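# Blow-up and speed amplification in barrier function safety filters of relative degree three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order control barrier functions (CBFs) can fail on bounded safe sets because the input coefficient vanishes at critical points of the constraint. That defect can be repaired. We identify a second obstruction, which begins at relative degree three. We study fully actuated systems $y^{(r)}=f+w$ with $r\ge3$, where the nominal closed loop $f$ has linear growth and the filter's correction $w$ is measured in the Euclidean norm. For a ball in dimension at least two, the quadratic-program filter of every barrier function built from the scalar constraint and its time derivatives has a solution with finite escape time, provided it is smooth near one safe state at which it pushes inward. For every compact safe set satisfying a constraint qualification, and every nominal trajectory that hits the boundary transversally, we prove two further results. The high-order CBF filter with large gain $k$ drives the speed to order $k$. Moreover, no filter that pushes along the constraint gradients within a sufficiently thin boundary layer can keep the system safe much beyond the nominal collision time. All three statements are false for $r=2$. For positive definite input matrices, a model-free filter based on funnel control avoids the breakdown.

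## 1. Introduction

A safety filter changes a nominal input as little as possible in order to enforce a constraint $h(y)\ge0$ [2]. If the input first appears in the $r$-th derivative of $y$, the standard design differentiates $h$ repeatedly and imposes one inequality on $h,\dot h,\dots,h^{(r)}$ [3,4]. This design is used well beyond $r=2$, for instance for quadrotors, where $r=4$ [5]. Its guarantee is that the constraint holds for as long as the closed-loop solution exists.

Lanza, Köhler, Dennstädt, Berger and Worthmann [1] recently constructed model-free CBFs for arbitrary relative degree. They first show that high-order CBFs (HOCBFs) fail for a double integrator confined to an interval [1, Example 7]. They then replace the scalar derivatives of $h$ by vector-valued variables from funnel control. This raises the question whether the scalar approach merely needs a repair or has to be abandoned. We show that the answer changes between $r=2$ and $r=3$.

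**Related work.** The failure in [1, Example 7] is caused by a critical point of $h$, where the input drops out of $h^{(r)}$. This singularity is studied in [6,7,8], and [6, Example 1] shows the finite escape it can cause. Rectified CBFs [6] remove it. They are valid CBFs for arbitrary relative degree and still depend only on $h$ and its derivatives. Backstepping [12] and funnel control [1,13] use the derivatives of the whole output instead.

Safety filters are also known to create unbounded trajectories for particular plants and nominal controllers [10,11]. Closest to our work, Choi, Tomlin, Sastry and Sreenath [9] observe that a filter can destabilize the dynamics that $h$ does not see, and they give sufficient minimum phase conditions for boundedness. The obstruction found here occurs for every nominal closed loop of linear growth, however stable, and it occurs away from critical points of $h$.

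Several of our tools are classical. Relay feedback is unstable at relative degree three and higher [14], and scalar equations of higher order can blow up through oscillation [15,16]. Proposition 5 belongs to this tradition. Section 4 combines rescaling, a Liouville-type estimate and doubling, in the spirit of [17], with the Ostrogradsky energy of higher-order mechanics.

**Contribution.** For $r\ge3$ and nominal closed loops of linear growth, we prove the following.

- *Scalar barrier functions.* On a ball in dimension $m\ge2$, every barrier function $\Phi(t,h,\dots,h^{(r-1)})$ satisfying a pointwise nondegeneracy condition gives a minimum-norm filter with a finite escape time (Theorem 8). This includes HOCBFs and rectified CBFs with any tuning.
- *Late intervention.* On any compact safe set satisfying a constraint qualification, a transversal nominal collision leads to breakdown in finite time if the filter acts along the constraint gradients in a sufficiently thin layer (Theorem 14). No convexity is needed, and the filter may know the model and the future.
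- *Large gains.* On the same sets, one transversal nominal collision, however slow, makes the HOCBF filter with sufficiently large gain $k$ produce a speed of at least $ck$ (Theorem 15).

Proposition 16 shows that each statement fails for $r=2$. Proposition 17 gives a model-free remedy for positive definite input matrices.

**Nomenclature.** We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. $\mathcal K_\infty^e$ is the set of increasing homeomorphisms of $\mathbb R$ that fix $0$. Dots on $h$ denote time derivatives of $h(y(t))$. We use the following standard interpolation inequality. For an interval $I$ of length $\tau$, integers $0\le j<q$ and $\theta\in\{1,2,\infty\}$,

$$\sup_I\|x^{(j)}\|\le C_q\Big(\tau^{-j}\sup_I\|x\|+\tau^{\,q-j-1/\theta}\|x^{(q)}\|_{L^\theta(I)}\Big).\tag{1}$$

## 2. System class and control objective

We consider systems

$$y^{(r)}=f_0(t,\xi)+g(t,\xi)u,\qquad \xi=(y,\dot y,\dots,y^{(r-1)})\in\mathbb R^{rm},\tag{2}$$

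with $g(t,\xi)\in\mathbb R^{m\times m}$ invertible. Given a nominal feedback $u_{\rm nom}$, put $f=f_0+gu_{\rm nom}$ and $w=g(u-u_{\rm nom})$. Then

$$y^{(r)}=f(t,\xi)+w.\tag{3}$$

We call $w$ the *correction*. Solutions are understood in the sense of Carathéodory, so $w$ is only required to be locally integrable. A solution with $w=0$ is *nominal*.

**Assumption 1.** The map $f$ is continuous, locally Lipschitz in $\xi$, and satisfies $\|f(t,\xi)\|\le\ell(1+\|\xi\|)$ for some $\ell\ge0$.

Nominal solutions are therefore global. Every stable linear closed loop is admitted.

**Remark 2.** Our quadratic programs (QPs) minimize $\|w\|^2$, which corresponds to filtering after feedback linearization. If $g$ is constant and the cost is $\|u-u_{\rm nom}\|^2$, the substitution $y\mapsto g^{-1}y$ leads to the same setting. It preserves Assumptions 1 and 3, so Section 4 covers that cost too. It need not map balls to balls. ⋄

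### 2.1. Control objective

The safe set is $\mathcal S=\{y\in\mathbb R^m\mid h_i(y)\ge0,\ i\in[p]\}$. A solution is *safe* if $y(t)\in\mathcal S$ on its interval of definition. The objective is a safe solution defined for all $t\ge0$.

**Assumption 3.** The $h_i$ are smooth, and $\mathcal S$ is nonempty and compact. For each $z\in\mathcal S$ there is a vector $d$ with $\langle d,\nabla h_i(z)\rangle>0$ for all $i$ with $h_i(z)=0$.

This is the Mangasarian–Fromovitz condition. It admits balls, boxes, and nonconvex workspaces containing obstacles. A finite cover of $\mathcal S$ and its Lebesgue number give constants $\delta_*,\rho_*,c_*\in(0,1]$ and unit vectors $d(z)$, $z\in\mathcal S$, such that

$$\langle d(z),\nabla h_i(y)\rangle\ge c_*\quad\text{whenever } y\in\mathcal S,\ \|y-z\|\le\rho_*,\ h_i(y)\le\delta_*.\tag{4}$$

Assumptions 1 and 3 are in force throughout.

### 2.2. High-order control barrier functions

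Fix smooth $\alpha_1,\dots,\alpha_r\in\mathcal K_\infty^e$ and a gain $k>0$. Define

$$\gamma_{i,0}=h_i(y),\qquad\gamma_{i,j}=k^{-1}\dot\gamma_{i,j-1}+\alpha_j(\gamma_{i,j-1}),\quad j\in[r].\tag{5}$$

For $k=1$ this is the construction of [4], and changing $k$ changes its time scale. For $\alpha_j(s)=a_js$ it is the exponential CBF [3] with poles $-ka_j$. The *HOCBF filter* is

$$w=\operatorname{argmin}\big\{\|w\|^2\ \big|\ \gamma_{i,r}\ge0,\ i\in[p]\big\}.\tag{6}$$

If all $\gamma_{i,j}$ with $j<r$ are initially nonnegative, they remain so, because $\dot\gamma_{i,j-1}\ge-k\alpha_j(\gamma_{i,j-1})$. In particular, the solution is safe while it exists.

**Definition 4.** A solution of (3) has a *gradient correction* if, for almost all $t$,

$$w(t)=\sum_{i\in[p]}\lambda_i(t)\nabla h_i(y(t))\quad\text{with }\lambda_i(t)\ge0.$$

It has *depth* $\delta$ if, in addition, the $\lambda_i$ can be chosen with $\lambda_i(t)=0$ whenever $h_i(y(t))>\delta$.

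By the Karush–Kuhn–Tucker conditions, (6) produces gradient corrections. So does the QP of every barrier function of $h,\dots,h^{(r-1)}$ that is nondecreasing in $h^{(r-1)}$. The definition does not restrict how the multipliers are chosen.

## 3. Breakdown on balls and funnels

In this section the filter may act anywhere in the safe set. Except in Proposition 6, we take $p=1$ and $h(y)=\frac12(1-\|y\|^2)$, so that $\nabla h(y)=-y$.

### 3.1. Integrator chains

We begin with $f=0$, the setting of [1, Example 7]. In part (i) below, each excursion from a hyperplane through the centre multiplies the crossing speed by at least $r-2$.

**Proposition 5.** *Consider $y^{(r)}=-\lambda(t)y$ with $\lambda\ge0$.*

*(i) Let $r\ge4$. Suppose that $x=\langle d,y\rangle$, for some unit vector $d$, satisfies $x^{(j)}(0)\ge0$ for $0\le j<r$ and $v=\dot x(0)>0$. Then no safe solution exists on $[0,8/v]$.*

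*(ii) Let $r=3$, $m\ge2$ and $W=y_1\dot y_2-y_2\dot y_1$. If $W(0)>0$, $\dot W(0)\ge0$ and $\ddot W(0)\ge0$, then no safe solution exists on $[0,10/W(0)]$.*

*Proof.* (i) Suppose such a solution exists. Write $x=P-Q$, where

$$P(t)=\sum_{l<r}a_lt^l,\quad a_l\ge0,\quad a_1=v,\qquad Q(t)=\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}\lambda(s)x(s)\,ds.$$

If $x\ge0$ on $[0,T]$, then $Q(T/2)\le2^{1-r}Q(T)\le2^{1-r}P(T)$. Hence

$$1\ge x(T/2)\ge\sum_l a_lT^l(2^{-l}-2^{1-r})\ge vT/4.$$

So $x$ has a first positive zero $T\le4/v$. For $j\in[r-1]$,

$$T^jQ^{(j)}(T)\ge\frac{(r-1)!}{(r-1-j)!}\,Q(T)=\frac{(r-1)!}{(r-1-j)!}\,P(T)\ge T^jP^{(j)}(T).$$

Thus $x^{(j)}(T)\le0$. For $j=1$ we obtain more precisely

$$T\dot x(T)\le\sum_l(l-r+1)a_lT^l\le-(r-2)vT.$$

Therefore $-x$ satisfies the hypotheses at time $T$, with speed at least $2v$. By iteration, $\dot x$ is unbounded on $[0,8/v]$, a contradiction.

(ii) Replace $y$ by $(y_1,y_2)$ and write $\wedge$ for the determinant. Then

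$$\dot W=y\wedge\ddot y,\qquad\ddot W=\dot y\wedge\ddot y,\qquad W^{(3)}=\lambda W.$$

So $W$, $\dot W$ and $\ddot W$ are nondecreasing. The linear relation between three planar vectors reads $W\ddot y-\dot W\dot y+\ddot Wy=0$. In the time $\tau=\int W\,dt$, it becomes $y_{\tau\tau}=-(\ddot W/W^3)y$.

The polar angle of $y$ has $\tau$-derivative $\|y\|^{-2}\ge1$. On each $\tau$-interval of length $\pi$, some nontrivial combination of $y_1,y_2$ therefore has two zeros. By Sturm comparison, $\ddot W\ge W^3$ somewhere in that interval.

For any $t$, it follows that $\ddot W\ge W(t)^3$ from time $t+\pi/W(t)$ onward. Hence $W$ doubles before $t+(\pi+\sqrt2)/W(t)$. Since $\pi+\sqrt2<5$, $W$ would be unbounded on $[0,10/W(0)]$. ∎

Both sets of initial states have nonempty interior. A weaker conclusion holds for other convex sets and other input matrices.

**Proposition 6.** *Let $f=0$, $r\ge3$ and $r\not\equiv2\pmod4$. Let $\chi\ge0$ be continuous on $\mathcal S$ and positive except possibly at $0$. There is a nonempty open set of states with $y\in\operatorname{int}\mathcal S$ from which no global safe solution has a bounded correction satisfying*

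$$\langle y,w\rangle\le-\chi(y)\|w\|.\tag{7}$$

Condition (7) holds for the gradient corrections of a concave $h$ with unique maximizer $0$, since $\langle y,\nabla h(y)\rangle\le h(y)-h(0)$. It also holds for $w=-\lambda gg^\top y$ with $\lambda\ge0$, if $g(t,\xi)$ has bounded condition number.

*Proof.* Put

$$F=\tfrac12\sum_{i=0}^{r-1}(-1)^{\min\{i,r-1-i\}}\langle y^{(i)},y^{(r-1-i)}\rangle.$$

Telescoping gives $\dot F=\langle y,w\rangle$ for odd $r$, and $\dot F=\langle y,w\rangle-\|y^{(r/2)}\|^2$ if $4$ divides $r$. Take the initial states with $F<0$. They exist because $F$ is affine in $y^{(r-1)}$ with coefficient $y$.

Suppose $y$ and $w$ are bounded on $\mathbb R_{\ge0}$. By (1), $\xi$ and $F$ are bounded, so $\int_0^\infty\chi(y)\|w\|\,dt<\infty$. For some $t_q\to\infty$, the shifts $y(t_q+\cdot)$ converge in $C^{r-1}_{\rm loc}$ to a function $x\in W^{r,\infty}(\mathbb R)$.

On $\{x\ne0\}$ we have $x^{(r)}=0$ by the integral bound. On $\{x=0\}$ all derivatives up to order $r$ vanish almost everywhere. Thus $x$ is a bounded polynomial, hence constant, and $F(t_q)\to0$. This contradicts $F(t_q)\le F(0)<0$. ∎

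### 3.2. General scalar barrier functions

We now allow any $f$ and a barrier function that need not be monotone,

$$b=\Phi(t,h,\dot h,\dots,h^{(r-1)}).\tag{8}$$

For continuous $\alpha$, its filter is

$$w=\operatorname{argmin}\big\{\|w\|^2\ \big|\ \dot b\ge-\alpha(b)\big\}.\tag{9}$$

We need a standard Lyapunov–Perron argument, which is given in the appendix.

**Lemma 7.** *Let $B$ be a square matrix. Let $G(s,Z)$ be continuous for large $s$ and small $Z$, with $\|G(s,Z)\|\le C(\|Z\|^2+e^{-s})$. Then $Z'=BZ+G(s,Z)$ has a solution on some interval $[s_0,\infty)$ that tends to $0$.*

**Theorem 8.** *Let $r\ge3$ and $m\ge2$. Suppose there are $T>0$ and $\zeta=(\zeta_0,\dots,\zeta_{r-1})$ with $0<\zeta_0<\frac12$ such that $\Phi$ is $C^1$ near $(T,\zeta)$ and*

$$\Phi(T,\zeta)>0,\qquad\partial_{\zeta_{r-1}}\Phi(T,\zeta)>0.$$

*Then (3), (9) has a solution on some interval $[t_0,T)$, $t_0\ge0$, with the following properties. The QP is feasible along it. The quantities $h$, $b$ and $\|\nabla h\|$ are bounded below by a positive constant. The product $(T-t)\|\dot y(t)\|$ has a positive limit as $t\uparrow T$.*

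The hypothesis asks only for one safe state at which the filter, if active, pushes inward.

*Proof.* *Step 1: The radius.* Near $(T,\zeta)$, the equation $\dot b=-\alpha(b)$ can be solved for $h^{(r)}$. It is then a scalar differential equation with continuous right-hand side. Let $h^*\in C^r$ be a local solution whose derivatives of orders $0,\dots,r-1$ at $T$ are given by $\zeta$. Put $\rho=\sqrt{1-2h^*}$, so $0<\rho(T)<1$.

It suffices to find, for $t<T$ close to $T$, a solution of $y^{(r)}=f-\lambda y$ with $\|y\|=\rho$, $\lambda>0$ and the stated growth. Indeed, the constraint in (9) then holds with equality, and $w=\lambda\nabla h$ is a positive multiple of its normal. So $w$ is the minimizer.

*Step 2: Motion on the sphere.* Write $y=\rho x$ with $\|x\|=1$. The equation becomes $x^{(r)}=R-\lambda x$, where

$$R=\rho^{-1}\Big(f-\sum_{j<r}\binom rj\rho^{(r-j)}x^{(j)}\Big).$$

The map $R$ is continuous and grows linearly in $(x,\dots,x^{(r-1)})$. Differentiating $\|x\|^2=1$ a total of $r$ times gives $\lambda=N+\langle x,R\rangle$, with

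$$N=\tfrac12\sum_{j=1}^{r-1}\binom rj\langle x^{(j)},x^{(r-j)}\rangle.$$

We must therefore solve

$$x^{(r)}=-Nx+\big(R-\langle x,R\rangle x\big)\tag{10}$$

on the set $\mathcal M\subset\mathbb R^{rm}$ where $\|x\|^2=1$ and the first $r-1$ formal derivatives of $\|x\|^2$ vanish. These equations have triangular structure with diagonal entries $2x^\top$, so $\mathcal M$ is a smooth manifold. The vector field of (10) is tangent to $\mathcal M$ for every $R$.

*Step 3: A self-similar solution for $R=0$.* Identify the first two coordinates with $\mathbb C$. The curve $x^*(t)=(T-t)^{-\mathrm i\nu}$, $\nu>0$, lies on the sphere and satisfies

$$x^{*(r)}=(T-t)^{-r}\prod_{l=0}^{r-1}(l+\mathrm i\nu)\;x^*.$$

The product has argument $\frac\pi2+\sum_{l=1}^{r-1}\arctan(\nu/l)$, which increases from $\pi/2$ to $r\pi/2$. Since $r\ge3$, there is a $\nu$ for which it equals $\pi$. The product is then $-\lambda_*$ with $\lambda_*>0$. So $x^*$ solves (10) with $R=0$, and $N=\lambda_*(T-t)^{-r}$ along it.

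*Step 4: Perturbation.* Let $J$ generate the rotations of the first two coordinates. Put

$$s=-\ln(T-t),\qquad X_j=e^{-js}e^{-\nu sJ}x^{(j)}.$$

This transformation preserves $\mathcal M$. It turns (10) into

$$X_j'=-(j+\nu J)X_j+X_{j+1}\quad(0\le j<r),\qquad X_r:=-N(X)X_0+P(s,X).$$

Here $P$ is continuous. By the linear growth of $R$, we have $\|P\|\le Ce^{-s}$ for bounded $X$.

For $P=0$ the system is smooth and autonomous, and $x^*$ corresponds to an equilibrium $X^*\in\mathcal M$. Lemma 7, applied in a chart of $\mathcal M$ at $X^*$, gives a solution with $X(s)\to X^*$. Along it,

$$\lambda=(T-t)^{-r}(\lambda_*+o(1))>0,\qquad(T-t)\|\dot y\|\to\nu\rho(T)>0.$$

The lower bounds on $h$, $b$ and $\|\nabla h\|$ hold for $t_0$ close to $T$ by continuity. ∎

**Remark 9.** For HOCBFs, take $\Phi=\gamma_{1,r-1}$ and $\zeta=(\zeta_0,0,\dots,0)$. All $\gamma_{1,j}$ with $j<r$ are then positive along the escaping solution. For the rectified CBFs of [6, Definition 5], choose $\zeta_1,\dots,\zeta_{r-1}$ successively so that each rectifier is slightly active.

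The theorem also covers funnels $\|y-y_{\rm ref}(t)\|\le\psi(t)$ with $y_{\rm ref},\psi\in C^r\cap W^{r,\infty}$ and $\inf\psi>0$. The substitution $y\mapsto(y-y_{\rm ref})/\psi$ preserves Assumption 1 and the form of (8), (9). ⋄

## 4. Arbitrary compact safe sets

A general safe set has no rotational symmetry, and we use a different argument. A gradient correction close to the boundary does almost no work $\int\langle\dot y,w\rangle\,dt$. For $r\ge3$, a bounded motion that involves almost no work, and has almost no energy, cannot sustain a speed close to its maximum. We use this to show that the speed doubles repeatedly, in times that are summable.

Throughout Section 4.1, $r\ge3$. Constants depend only on $r$, $m$ and the $h_i$.

### 4.1. A doubling argument

The first lemma shows that the speed controls all other derivatives.

**Lemma 10.** *There is $C_1\ge1$ with the following property. Let $\delta\le\delta_*$, $V\ge C_1\max\{1,\ell\}$ and $t_-\le t_+$. Let $y$ be a safe solution of depth $\delta$ on $[t_--1/V,\,t_++1/V]$, with $\|\dot y\|\le V$ there. Then:*

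*(a) $\|y^{(j)}\|\le C_1V^j$ on $[t_-,t_+]$ for $j\in[r-1]$;*

*(b) $|\dot h_i|\le C_1V\sqrt{h_i}$ on $[t_-,t_+]$ for $i\in[p]$;*

*(c) $\displaystyle\int_{t_-}^{t_+}|\langle\dot y,y^{(r)}\rangle|\,dt\le C_1\big(\sqrt\delta+\ell/V\big)\big(1+V(t_+-t_-)\big)V^r$.*

*Proof.* Fix $t\in[t_-,t_+]$ and put $x(s)=y(t+s/V)$ on $I=[-\rho_*,\rho_*]$. Then $x^{(r)}=\tilde f+\tilde w$, where $\tilde w=\sum_i\tilde\lambda_i\nabla h_i(x)$ and

$$\|\tilde f\|\le\frac\ell V\Big(1+\sum_{j<r}\|x^{(j)}\|\Big).$$

Since $\|\dot x\|\le1$, we may apply (4) on $I$ with the fixed vector $d=d(x(0))$. This gives

$$\|\tilde w\|\ge\langle d,\tilde w\rangle\ge c_*\sum_i\tilde\lambda_i\ge\|\tilde w\|/C.$$

Let $\phi(s)=(1-s^2/\rho_*^2)^r$ and $D=\int_I\phi\|x^{(r)}\|$. Integrating by parts $r$ times shows that $\|\int_I\phi\,x^{(r)}\|\le C$, because $\mathcal S$ is bounded. Taking the component along $d$ yields

$$\int_I\phi\|\tilde w\|+D\le C+C\int_I\phi\|\tilde f\|.$$

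For $s\in I$, apply (1) with $\theta=1$ on $[-s',s']$, where $s'=\max\{|s|,\rho_*/2\}$. On this interval $\phi\ge\phi(s')\ge\phi(s)/C$. Hence

$$\phi(s)\|x^{(j)}(s)\|\le C(1+D),\qquad j<r.$$

It follows that $\int_I\phi\|\tilde f\|\le C(\ell/V)(1+D)$. For $\ell/V$ small enough, this term can be absorbed, and $D\le C$. Thus, on $[-\rho_*/2,\rho_*/2]$, we have $\|x^{(j)}\|\le C$ for $j<r$ and $\int\|\tilde w\|\le C$. This proves (a).

Since $r\ge3$, the function $q_i=h_i\circ x\ge0$ satisfies $|\ddot q_i|\le C$ on that interval. For $|s|\le\rho_*/4$ and $0<\sigma\le\rho_*/4$, Taylor's formula and $q_i(s\pm\sigma)\ge0$ give

$$|\dot q_i(s)|\le q_i(s)/\sigma+C\sigma.$$

Choose $\sigma$ to be a small fixed multiple of $\sqrt{q_i(s)}$, or let $\sigma\to0$ if $q_i(s)=0$. Then $|\dot q_i|\le C\sqrt{q_i}$, which proves (b).

Finally, $\tilde\lambda_i$ vanishes unless $q_i\le\delta$. For $|s|\le\rho_*/4$ we therefore have

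$$|\langle\dot x,\tilde w\rangle|=\Big|\sum_i\tilde\lambda_i\dot q_i\Big|\le C\sqrt\delta\,\|\tilde w\|,\qquad|\langle\dot x,\tilde f\rangle|\le C\ell/V.$$

Integrate, scale back, and cover $[t_-,t_+]$ by $C(1+V(t_+-t_-))$ such windows to obtain (c). ∎

Let $n=\lfloor(r-1)/2\rfloor\ge1$. For a curve $x$, put $v=\dot x$ and $P_i=\langle v^{(i)},v^{(2n-i)}\rangle$. Define

$$E[x]=\begin{cases}P_0,&r=2n+1,\\[2pt]\sum_{i=0}^{n-1}(-1)^iP_i+\frac12(-1)^nP_n,&r=2n+2.\end{cases}$$

For odd $r$, $E[x]=\langle\dot x,x^{(r)}\rangle$ is the power. For even $r$, $E[x]$ is the Ostrogradsky energy, and telescoping gives $\frac d{dt}E[x]=\langle\dot x,x^{(r)}\rangle$.

**Lemma 11.** *There are $L\ge2$ and $\varepsilon>0$ with the following property. Let $x\in W^{r,1}([-L,L];\mathbb R^m)$ take values in $\mathcal S$. If $\|x^{(j)}\|\le C_1$ for $j\in[r-1]$ and $\int_{-L}^L|E[x]|\le\varepsilon$, then $\|\dot x(0)\|<\frac12$.*

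*Proof.* For $i\in[n]$,

$$\frac{d^2}{ds^2}\langle v^{(i-1)},v^{(2n-1-i)}\rangle=P_{i-1}+2P_i+P_{i+1}.$$

Since $P_{n+1}=P_{n-1}$, downward induction shows that $P_i$ equals $(-1)^{n-i}P_n$ up to the second derivative of a quadratic form. Hence

$$E[x]=\kappa\|x^{(n+1)}\|^2+\ddot A.\tag{11}$$

Here $A$ is a fixed quadratic form in $\dot x,\dots,x^{(2n-1)}$. The constant is $\kappa=(-1)^n$ for odd $r$ and $\kappa=(-1)^n(n+\frac12)$ for even $r$. In particular, $|\kappa|\ge1$ and $|A|\le C$.

Multiply (11) by $1-|s|/L$ and integrate. The last term contributes $(A(L)+A(-L)-2A(0))/L$. Therefore

$$\int_{-L/2}^{L/2}\|x^{(n+1)}\|^2\le2\varepsilon+C/L.$$

Since $n+1\ge2$, inequality (1) with $\theta=2$ gives, for $0<\tau\le L$,

$$\|\dot x(0)\|\le C/\tau+C\tau^{n-1/2}(2\varepsilon+C/L)^{1/2}.$$

Choose first $\tau$ large, then $L$ large and $\varepsilon$ small. ∎

The next theorem is the central estimate.

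**Theorem 12.** *There are $\delta_0\in(0,\delta_*]$ and $K\ge1$, depending only on $r$, $m$ and the $h_i$, with the following property. Let $\Lambda\ge\max\{1,\ell\}$, and let $y$ be a safe solution of depth $\delta_0$ on $[t_1-1/\Lambda,\,t_2]$, where $t_2\ge t_1$. Assume that*

- *$\|\dot y\|\le\Lambda$ on $[t_1-1/\Lambda,t_1]$, and $\|y^{(j)}(t_1)\|\le\Lambda^j$ for $j\in[r-1]$;*
- *for some $i$, at time $t_1$ we have $h_i>0$ and $\Omega:=|\dot h_i|/\sqrt{h_i}\ge K\Lambda$.*

*Then $t_2<t_1+K/\Omega$.*

*Proof.* Put

$$M=L+1,\qquad V_0=\frac{\Omega}{2C_1},\qquad V_q=2^qV_0,\qquad\eta=\sqrt{\delta_0}+\frac{\Lambda}{V_0}.$$

Take $K\ge4C_1\max\{M,C_1\}$. Then Lemma 10 is available for all $V\ge V_0$, and $\|\dot y\|<V_0$ on $[t_1-M/V_0,t_1]$. Also $\eta\le\sqrt{\delta_0}+2C_1/K$, which can be made as small as we wish.

Suppose that $t_2\ge t_1+K/\Omega$. Then $t_2\ge t_1+2M/V_0$. Let $T_{-1}=t_1$, and let $T_q$ be the first time after $t_1$ at which $\|\dot y\|=V_q$. We claim that all $T_q$ exist and

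$$T_q\le T_{q-1}+M/V_q,\qquad q\ge0.\tag{12}$$

The claim implies $T_q\le t_1+2M/V_0\le t_2$ for all $q$. This contradicts the continuity of $\dot y$ on $[t_1,t_2]$, so it remains to prove (12).

*Step 1: The case $q=0$.* If (12) failed, then $\|\dot y\|\le V_0$ on $[t_1-1/V_0,t_1+1/V_0]$. Lemma 10(b) would give $\Omega\le C_1V_0=\Omega/2$, which is impossible.

*Step 2: The accumulated work.* Let $q\ge1$, and suppose that (12) holds for the indices $0,\dots,q-1$ but fails for $q$. Then $\|\dot y\|\le V_q$ on $[t_1-M/V_0,\,T_{q-1}+M/V_q]$. Define the increasing sequence

$$S_{-1}=t_1-\frac L{V_0},\qquad S_j=T_j-\frac1{V_j}\quad(0\le j<q),\qquad S_q=T_{q-1}+\frac L{V_q}.$$

For $0\le j\le q$, we have $S_j-S_{j-1}\le2M/V_j$, and $\|\dot y\|\le V_j$ on $[S_{j-1}-1/V_j,\,S_j+1/V_j]$. Apply Lemma 10(c) to each interval and sum the geometric series. With $C_2=2C_1(1+2M)$, this gives

$$\int_{S_{-1}}^{S_q}|\langle\dot y,y^{(r)}\rangle|\,dt\le C_2\,\eta\,V_q^r.\tag{13}$$

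*Step 3: Rescaling.* Put $x(s)=y(T_{q-1}+s/V_q)$ for $|s|\le L$. The corresponding time interval lies in $[S_{-1},S_q]$, and so does $t_1$. We have $\|\dot x(0)\|=\frac12$, and Lemma 10(a) gives $\|x^{(j)}\|\le C_1$ for $j\in[r-1]$.

If $r$ is odd, (13) gives $\int_{-L}^L|E[x]|\le C_2\eta$.

If $r$ is even, then $E[x]=V_q^{-r}E[y]$ and $|E[y](t_1)|\le r\Lambda^r$. By (13),

$$|E[x]|\le r(\Lambda/V_0)^r+C_2\eta\le(r+C_2)\eta\quad\text{on }[-L,L].$$

Choose $\delta_0$ and $K$ so that $2L(r+C_2)\eta\le\varepsilon$. This choice does not depend on $q$. In both cases Lemma 11 gives $\|\dot x(0)\|<\frac12$, a contradiction. ∎

### 4.2. Thin layers and large gains

**Definition 13.** An initial state is *colliding at time* $t^*>0$ if its nominal solution $\bar y$ has two properties. First, $h_i(\bar y(t))>0$ for all $i$ and all $t\in[0,t^*)$. Second, for some $i$ we have $h_i=0$ and $\dot h_i<0$ at $t^*$.

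**Theorem 14.** *Let $r\ge3$.*

*(i) For every initial state colliding at $t^*$ and every $\tau>0$, there is $\delta>0$ such that no safe solution of depth $\delta$ from this state exists on $[0,t^*+\tau]$.*

*(ii) There is $\delta_1>0$, depending only on $r$, $m$ and the $h_i$, with the following property. For every $f$, there is a nonempty open set of initial states with $y(0)\in\operatorname{int}\mathcal S$ from which no global safe solution of depth $\delta_1$ exists.*

Thus a filter of this kind either lets the output leave $\mathcal S$ or produces a solution that ceases to exist.

*Proof.* (i) Choose $\Lambda>\max\{1,\ell,2/t^*\}$ with $\|\bar y^{(j)}\|<\Lambda^j$ on $[0,t^*]$ for $j\in[r-1]$. For the colliding constraint, $|\dot h_i|/\sqrt{h_i}\to\infty$ as $t\uparrow t^*$. Fix $t_1\in(t^*/2,t^*)$ at which this quotient $\Omega$ exceeds $K\Lambda$ and $K/\tau$.

Take $\delta\le\delta_0$ smaller than all values $h_l(\bar y(t))$ with $l\in[p]$ and $t\in[0,t_1]$. Every solution of depth $\delta$ then equals $\bar y$ on $[0,t_1]$, and Theorem 12 applies.

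(ii) Take $z\in\partial\mathcal S$ and a small $t^*>0$. By (4), the line $\bar x(t)=z+(t^*-t)d(z)$ is a colliding nominal solution for $f=0$. Choose $\Lambda$, $t_1$ and $\delta_1$ for it as in (i).

For general $f$, start from the state $(\bar x(0),-v\,d(z),0,\dots,0)$. The rescaled nominal solution $\bar y(\cdot/v)$ solves an equation with growth constant $\ell/v$ when $v\ge1$. By Gronwall's lemma, it converges to $\bar x$ in $C^{r-1}([0,t_1])$ as $v\to\infty$.

For large $v$, the strict inequalities used in (i) therefore hold with $(v\Lambda,t_1/v)$ in place of $(\Lambda,t_1)$. They persist under small changes of the initial state, and Theorem 12 applies. ∎

The HOCBF filter has no fixed depth, because it intervenes earlier at higher speed. A large gain makes it less restrictive, and moves the infeasible states of [1, Example 7] to speeds of order $k$. The next theorem shows that the filter itself then generates speeds of that order.

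**Theorem 15.** *Let $r\ge3$. There is $c>0$, depending only on $r$, $m$, the $h_i$ and the $\alpha_j$, with the following property. For every initial state colliding at $t^*$ and every $\tau>0$, there is $k_0$ such that, for all $k\ge k_0$, every maximal solution of (3), (6) from this state satisfies*

$$\|\dot y(t)\|\ge ck\quad\text{for some }t<t^*+\tau.$$

*Up to that time, the QP is feasible and the solution is safe.*

*Proof.* *Step 1: At moderate speeds the filter has depth $\delta_0$.* Put $v_j=k^{-j}y^{(j)}$ for $j\in[r-1]$, and $\hat w=k^{-r}w$. By (5),

$$\gamma_{i,r}=\langle\nabla h_i(y),\hat w\rangle+e_i,\qquad e_i=k^{-r}\langle\nabla h_i(y),f\rangle+\varphi_i(y,v).$$

Here $\varphi_i$ is continuous and independent of $k$. It satisfies $\varphi_i(y,0)=a(h_i(y))$, where $a=\alpha_r\circ\dots\circ\alpha_1$.

Given $\beta>0$, there is $\sigma\in(0,1]$, independent of $f$, such that for all large $k$,

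$$e_i\ge a(h_i(y))-\beta\quad\text{on}\quad\mathcal R=\{y\in\mathcal S,\ \max_j\|v_j\|\le\sigma\}.$$

This uses the bound $k^{-r}\|f\|\le C\ell/k$ on $\mathcal R$.

Fix $\beta$ small compared with $a(\delta_0)$. On $\mathcal R$, the vector $\hat w=2\beta d(y)/c_*$ satisfies all constraints strictly. For $h_i\le\delta_0$ this follows from (4), and for $h_i>\delta_0$ it follows from $a(\delta_0)-C\beta>0$. Hence the minimizer is continuous near $\mathcal R$ and satisfies $\|\hat w\|\le2\beta/c_*$ on $\mathcal R$.

Each constraint with $h_i>\delta_0$ has slack at least $a(\delta_0)-C\beta>0$ at the minimizer, so its multiplier vanishes. Solutions in $\mathcal R$ therefore have depth $\delta_0$. They also satisfy $k^{-r}\|y^{(r)}\|\le C_3$, with $C_3$ independent of $f$ once $k$ is large.

*Step 2: The solution reaches the edge of $\mathcal R$.* Choose $\Lambda$ and $t_1$ as in the proof of Theorem 14(i). For large $k$, along $\bar y$ on $[0,t_1]$, we have $\max_j\|v_j\|<\sigma$, all $\gamma_{i,j}>0$ for $j<r$, and all $e_i>0$. So the closed-loop solution equals $\bar y$ on $[0,t_1]$, and it is safe while it exists.

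By Step 1 and Peano's theorem, the solution can be continued as long as it lies in the compact set $\mathcal R$. By Theorem 12, it cannot stay in $\mathcal R$ until $t_1+\tau$. Thus there is a first time $t'\in(t_1,t^*+\tau)$ with $\max_j\|v_j(t')\|=\sigma$.

*Step 3: The speed is large.* For large $k$ we have $t'>1/k$. Let $0<s\le1$, and let $\mu$ be the maximum of $\|v_1\|$ on $[t'-s/k,t']$. Apply (1) to $v_1$ in the time $kt$, with $q=r-1$ and $\theta=\infty$. This gives

$$\sigma\le C\big(\mu\,s^{2-r}+C_3\,s\big).$$

Fix $s$ with $CC_3s\le\sigma/2$. Then $\mu\ge c:=\sigma s^{r-2}/(2C)$. ∎

### 4.3. Discussion – sharpness and a remedy

Relative degree three is the exact threshold for Theorems 8, 14 and 15. The filter in part (i) below is a classical potential field [18]. The barrier function in part (iii) appears in [6, Example 3].

**Proposition 16.** *Let $r=2$ and $h_i(y(0))>0$ for all $i$.*

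*(i) For every $\delta>0$, there is a feedback of depth $\delta$, independent of $f$, whose solutions are global and safe.*

*(ii) Let $\alpha_j(s)=a_js$ and $T>0$. For all large $k$, the maximal solutions of (3), (6) exist on $[0,T]$, and their speed there is bounded independently of $k$.*

*(iii) On the unit ball, take $b=h-\frac12\min\{\dot h,0\}^2$ and $\alpha(s)=s$. All maximal solutions of (3), (9) that start with $b>0$ are global.*

*Proof.* (i) Let $U=\sum_i\max\{\delta-h_i,0\}^3/h_i$ and $w=-\nabla U$. The energy $\mathcal E=\frac12\|\dot y\|^2+U$ satisfies $\dot{\mathcal E}=\langle\dot y,f\rangle\le C(1+\mathcal E)$. It is therefore bounded on bounded time intervals, which excludes both escape and boundary contact.

(ii) Suppose $\|\dot y\|\le N$, and put $w_0=-(a_1+a_2)k\dot y+Bd(y)$. By (4), $w_0$ is strictly feasible for a suitable $B=B(N)$ and all large $k$. The minimizer $w$ is the projection of $0$ onto the feasible set, so $\langle w,w_0-w\rangle\ge0$. Hence

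$$(a_1+a_2)k\langle\dot y,w\rangle\le B\|w\|-\|w\|^2\le B^2/4.$$

For large $k$ this gives $\langle\dot y,w\rangle\le1$. Gronwall's lemma then bounds the speed on $[0,T]$ by a constant independent of $N$ and $k$. Choose $N$ larger than that constant.

(iii) On $\{b>0\}$, the constraint is strictly satisfied by $w=0$ where $\dot h\ge0$. Its normal is nonzero where $\dot h<0$. So the feedback is continuous, and $\langle\dot y,w\rangle=\lambda\dot h\le0$. The speed therefore grows at most exponentially, while $b(t)\ge b(0)e^{-t}$. ∎

The cause of the breakdown in Theorem 14 is the direction of the correction, and the thin layer alone does no harm. To show this, we use the following case of [1, Theorem 12]; see also [13].

Let $f_0$ and $g$ in (2) be time-invariant and locally Lipschitz, with $g$ pointwise positive definite. Let $y_{\rm ref}\in W^{r,\infty}$ and $\psi>0$. Then there is a feedback, independent of $f_0$ and $g$, that yields a global solution with bounded input and $\|y-y_{\rm ref}\|\le\psi$, provided the tracking error and its first $r-1$ derivatives vanish initially.

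**Proposition 17.** *Let $f_0$ and $g$ be as just stated, and let $r\in\mathbb N$ and $\delta>0$. Put $\underline h=\min_ih_i$. There is a switching filter, independent of $f_0$ and $g$, that applies $u_{\rm nom}$ whenever $\underline h(y)>\delta$ and yields a global safe solution whenever $\underline h(y(0))>0$.*

*Proof.* We may assume $\delta\le\delta_*$. Let $G\ge1$ be a Lipschitz constant of $\underline h$ on the unit neighborhood of $\mathcal S$. Put $s_*=\min\{\rho_*,\delta/(2G)\}$ and $\delta'=c_*s_*/3$.

Apply $u_{\rm nom}$ until the first time $t_e$ at which $z=y(t_e)$ satisfies $\underline h(z)\le\delta'$. By (4), the segment from $z$ to $z'=z+s_*d(z)$ lies in $\{0<\underline h<\delta\}$, and $\underline h(z')\ge3\delta'$.

Choose a smooth reference in $\{0<\underline h<\delta\}$ that matches $\xi(t_e)$ at $t_e$ and rests at $z'$ from time $t_e+1$ onward. For example, cut off the nonconstant part of the Taylor polynomial on a sufficiently short interval, and then follow the segment. Choose $\psi\le\delta'/G$ so small that the $\psi$-tube around the reference stays in $\{0<\underline h<\delta\}$.

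Apply the cited feedback on $[t_e,t_e+1]$. At the end $\underline h(y)\ge2\delta'$, and the filter returns to $u_{\rm nom}$. Each intervention lasts one time unit, and Assumption 1 excludes escape between interventions. ∎

This filter is an existence result and is not claimed to be minimally invasive.

The negative results have limits. They concern bounded safe sets, and say nothing about avoiding an obstacle in an unbounded workspace. Theorem 8 provides one escaping solution, whereas Propositions 5 and 6 and Theorem 14 provide open sets of bad initial states. Filters that also constrain the velocity or higher derivatives generally fall outside Definition 4 and (8).

Finally, Theorem 15 cannot be strengthened to finite escape for all safe sets. Take $\mathcal S=[-1,1]$ with $h_{1,2}=1\pm y$ and $\alpha_j(s)=a_js$. Then (6) saturates $f$ between two parallel affine bounds, so solutions are global. The inequalities $\gamma_{i,1}\ge0$ give $|\dot y|\le2a_1k$. Hence the order $k$ in Theorem 15 is optimal.

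## 5. Examples

Both examples have closed-form solutions and use $f=0$.

*A snap-controlled vehicle in a disc.* Let $r=4$ and $m=2$, and let $\mathcal S$ be the unit disc. Since $\mathrm i(1+\mathrm i)(2+\mathrm i)(3+\mathrm i)=-10$, the curve $y(t)=(T-t)^{-\mathrm i}$ satisfies

$$y^{(4)}=-10\,(T-t)^{-4}y,\qquad h(y)\equiv0,\qquad\|\dot y\|=(T-t)^{-1}.$$

It solves (3), (6) for every gain and every choice of the $\alpha_j$. With $T=100$, the initial speed is $0.01$, and the filter makes it infinite at time $100$.

The vectors $y,\dot y,\ddot y,y^{(3)}$ make angles of $0^\circ$, $90^\circ$, $135^\circ$ and about $162^\circ$ with $y$. They lie in an open half-plane. By Proposition 5(i), every filter with gradient corrections also fails from all nearby states.

*A jerk-controlled joint with two limits.* Let $r=3$, $h_{1,2}=1\pm y$ and $\alpha_j(s)=s$. Start from $(y,\dot y,\ddot y)=(0,1,0)$, with $k$ large. The filter first intervenes when $h_2=3/k$. Let $s$ be $k$ times the time elapsed since that instant. Then

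$$h_2=k^{-1}\big(3+2s+\tfrac12s^2\big)e^{-s},\qquad h_2^{(3)}=k^2\big(s-\tfrac12s^2\big)e^{-s}.$$

The filter releases at $s=2$, with $\ddot h_2=2e^{-2}k$. It has built up this acceleration in order to brake, and it cannot remove it by pushing inward. The joint returns to the centre with speed $(2/e+o(1))\sqrt k$. By Theorem 15, the subsequent motion reaches a speed of order $k$. For $r=2$, Proposition 16(ii) excludes such amplification.

## 6. Conclusion

At relative degree two, a repaired scalar barrier function can confine a system to a ball for all time. From relative degree three onward, in dimension at least two, every nondegenerate scalar barrier function gives a minimum-norm filter with an escaping solution. On general compact safe sets satisfying a constraint qualification, a transversal nominal collision causes breakdown for gradient filters acting in thin layers, and speeds of order $k$ for HOCBF filters with large gain $k$. These results hold for every nominal closed loop of linear growth, and exact model knowledge does not prevent them. They give a structural reason for constructions that use the derivatives of the whole output, such as those of [1,12].

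## Appendix

*Proof of Lemma 7.* Choose $\beta\in(0,1)$ such that no eigenvalue of $B$ has real part $-\beta$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $-\beta$. Define

$$\Gamma(s)=e^{Bs}\Pi_-\quad(s\ge0),\qquad\Gamma(s)=-e^{Bs}\Pi_+\quad(s<0).$$

Then $I_0=\int_{\mathbb R}e^{\beta s}\|\Gamma(s)\|\,ds$ is finite.

Let $\mathcal Z$ be the set of continuous functions on $[s_0,\infty)$ with $\|Z(s)\|\le e^{-\beta s}$. It is closed and convex in the topology of locally uniform convergence. Put

$$(\mathcal TZ)(s)=\int_{s_0}^\infty\Gamma(s-\sigma)\,G(\sigma,Z(\sigma))\,d\sigma.$$

For $Z\in\mathcal Z$,

$$\|(\mathcal TZ)(s)\|\le CI_0\big(e^{-\beta s_0}+e^{-(1-\beta)s_0}\big)e^{-\beta s}.$$

So $\mathcal T$ maps $\mathcal Z$ into itself for large $s_0$. It is continuous by dominated convergence. Since $(\mathcal TZ)'=B\,\mathcal TZ+G(\cdot,Z)$, its image is equicontinuous and hence relatively compact. The Schauder–Tychonoff theorem gives a fixed point, which is the required solution. ∎
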